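# TWO INPUTS AND TWO ROWS: A SHORT PROOF OF THE CRITICAL LAW IN ONE-STEP FEATURE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rows of a two-layer network are updated from one shared batch, so their gradient errors are dependent. Anonymous (2026) showed that, at a critical batch size, this dependence produces a joint random limit for task alignment and overlap energy. We give a short proof of that theorem. It uses Gaussian integration by parts, a central limit theorem in three dimensions, and Hoeffding's two-copy argument, applied once to inputs and once to rows. Hermite expansions, kernel estimates and bounds uniform over rows are not needed. The companion theorems on population onset and recovery are obtained along the way. The proof also uses fewer hypotheses: the covariance need not be spiked, the activation need not be bounded or satisfy a Hermite-rank condition, and the batch need not be small relative to the width or effective dimension.

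## 1 INTRODUCTION

Averaging over a wide hidden layer removes noise that belongs to individual rows, but it cannot remove noise that all rows share. A minibatch gradient contains both kinds. To describe one gradient step, we have to tell them apart.

Anonymous (2026), called the *original paper* below, does this for spiked Gaussian inputs. Two covariance moments $A$ and $H$ determine the scales. A network of width $k$ moves at learning rate $\sqrt k/A$, and a batch of size $m\gg H/A^2$ reproduces the population movement. The main theorem treats the critical case $m\asymp H/A^2$, where a single Gaussian variable survives in the limits of both alignment and energy.

The original proof averages over rows with the batch held fixed. It must first detach each row from the residual by leave-one-out and leave-two-out replacements. It must then control a kernel over all $m(m-1)$ pairs of samples, which it does through a Mehler expansion with fluctuating variances.

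We average in the other order. Given the initialization, the gradient noise of any two rows is a sum of iid vectors, so it obeys an ordinary central limit theorem. Its covariance is found by looking at two inputs. Because rows are exchangeable, the law of two rows then determines the average over all of them.

Our contributions are:

**A short proof of the critical law.** We prove Theorem 4.2 of the original paper, together with its Theorems 3.2 and 4.1 and their fixed-rank extensions. We keep these theorem numbers. No result of that paper is assumed.

**Weaker hypotheses.** The three theorems hold for any covariance satisfying two ratio conditions. The critical law requires only a centered activation beyond the population assumptions.

**A general noise-dominated law.** The argument also gives the limit for $1\ll m\ll H/A^2$, which the original paper obtains when both nonlinearities are tanh.

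### 1.1 Related work

**One-step feature learning.** Ba et al. (2022) isolate the rank-one part of the first gradient by splitting the activation derivative into its Gaussian mean and a centered remainder. For spiked inputs, this split is used by Sonthalia et al. (2025), by Young et al. (2026) and by the original paper, and we use it too. The model, the limit formulas and the use of integration by parts for the population gradient come from the original paper. Its proof is the only earlier proof of the critical law known to us.

**Two-copy arguments.** Hoeffding (1952) deduced convergence of a conditional law from the asymptotic independence of two conditionally independent copies. For exchangeable particles, this is the standard criterion for propagation of chaos (Sznitman, 1991). Lemma C.1 is a version of that classical fact, and we include its proof.

**Random projections and wide networks.** Lemma C.2 combines the Gaussian behavior of random projections (Diaconis & Freedman, 1984) with the Gaussian limit of a wide network (Neal, 1996). The closest precedent for our method is Dümbgen & Del Conte-Zerial (2013). They study several random projections of one sample by Hoeffding's argument followed by a central limit theorem conditional on the projections. We adapt that scheme to summands containing the network residual, which depends on all $k$ projections.

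## 2 PROBLEM SETUP AND COVARIANCE GEOMETRY

Limits are taken as $n\to\infty$. The nonlinearities are fixed, while all other objects may depend on $n$. The letters $G,G',G_j,G_j',Z$ denote independent standard Gaussians.

### 2.1 Data, network and update

Let $\Sigma\succ0$, $s=\operatorname{tr}\Sigma$, and let $\xi\in\mathbb R^n$ be a unit vector. The data are
$$
x\sim\mathcal N(0,\Sigma),\qquad S=\frac{\xi^\top x}{\sqrt{\xi^\top\Sigma\xi}},\qquad y=\sigma^*(S). \tag{1}
$$
The initialization $(F_0,a)$ consists of independent rows $f_i\sim\mathcal N(0,I_n/s)$ and coefficients $a_i\sim\mathcal N(0,1)$, for $i\le k$. The preactivations, output and residual are
$$
U_i=f_i^\top x,\qquad g=\frac1{\sqrt k}\sum_{j=1}^k a_j\sigma(U_j),\qquad R=y-g. \tag{2}
$$
Write $\mathbb E_x$ for expectation given the initialization. The *population update* is one gradient step of size $\eta$ in the rows, on the loss $\frac12\mathbb E_xR^2$. The *empirical update* uses $\frac1{2m}\sum_{\ell\le m}R(x_\ell)^2$, where the $x_\ell$ are iid copies of $x$ independent of the initialization.

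### 2.2 Geometry and assumptions

Put
$$
v=\frac{\Sigma\xi}{\sqrt{\xi^\top\Sigma\xi}},\qquad A=v^\top v,\qquad H=v^\top\Sigma v,\qquad C=v^\top\Sigma^2v. \tag{3}
$$
The variable $T=v^\top x/\sqrt H$ is standard Gaussian and has correlation $\rho=A/\sqrt H$ with $S$. The normalized step and noise level are $c=\eta A/\sqrt k$ and $\chi_{\rm FL}=H/(mA^2)$.

The following assumptions are in force throughout.

**Teacher regularity (T).** The function $\sigma^*$ is locally absolutely continuous, with $\sigma^*(G)\in L^{2+\epsilon}$ and $\sigma^{*\prime}(G)\in L^{1+\epsilon}$ for some $\epsilon>0$.

**Network regularity (P).** The function $\sigma$ is $C^2$, and $\sigma,\sigma',\sigma''$ are polynomially bounded.

**Geometry.** We require
$$
k\to\infty,\qquad \lambda:=\frac{\|\Sigma\|_{\rm op}}s\to0,\qquad \omega:=\frac C{sA^2}\to0. \tag{4}
$$

These follow from the population assumptions of the original paper, for rank-one and fixed-rank spikes alike. In particular, its condition (13) includes $\lambda\log k\to0$ and $\omega\log k\to0$.

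The activation constants are
$$
m_*=\mathbb E\sigma^{*\prime}(G),\quad m_1=\mathbb E\sigma'(G),\quad m_2=\mathbb E\sigma'(G)^2,\quad \nu=\mathbb E\sigma^*(G)^2+\mathbb E\sigma(G)^2 .
$$

### 2.3 Representation observables

With $q_i=f_i^\top v$, coherent alignment and overlap energy are
$$
Q_a=\frac1k\sum_i a_iq_i,\qquad Q_2=\frac1k\sum_i q_i^2. \tag{5}
$$
Their changes over the step are $\Delta Q_a$ and $\Delta Q_2$. Below, $f_i$ and $q_i$ always denote initial values. For $b\in\mathbb R^k$, we write $\langle b\rangle=k^{-1}\sum_i a_i^2b_i$, and powers of $b$ are taken entrywise.

## 3 POPULATION ONSET

### 3.1 Exact projected update

For a function $h$ of the input and the initialization, let $\mathbb G[h]=m^{-1/2}\sum_{\ell\le m}\{h(x_\ell)-\mathbb E_xh\}$. The signal and noise of row $i$ are
$$
\mu_i=\frac1A\,\mathbb E_x[(v^\top x)R\,\sigma'(U_i)],\qquad N_i=\mathbb G[TR\,\sigma'(U_i)]. \tag{6}
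$$

**Proposition 3.1 (Exact update).** *Let $b=\mu$ for the population update and $b=\mu+\sqrt{\chi_{\rm FL}}\,N$ for the empirical update. Then*
$$
\Delta Q_a=c\langle b\rangle,\qquad \Delta Q_2=c^2\langle b^2\rangle+\frac{2c}k\sum_i a_iq_ib_i. \tag{7}
$$

### 3.2 First-channel theorem

**Theorem 3.2 (Population onset).** *We have $\langle(\mu-m_*m_1)^2\rangle\to_p0$. For fixed $c>0$, and more generally whenever $c/\sqrt{A/(sk)}\to\infty$,*
$$
\Delta Q_2^{\rm pop}=\frac{\eta^2A^2}k\{m_*^2m_1^2+o_p(1)\}. \tag{8}
$$
*In particular, if $m_*m_1\ne0$, the overlap energy becomes order one at $\eta\asymp\sqrt k/A$.*

Appendices A and B prove the proposition and the theorem for fixed $c$. This is also the case treated by the original proof, although the original statement displays (8) without restricting $\eta$. Appendix D handles varying $c$ and shows that the lower bound on $c$ cannot be dropped.

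## 4 FINITE-SAMPLE GRADIENTS

### 4.1 Population recovery

**Theorem 4.1 (Recovery).** *Fix $c>0$ and suppose $\chi_{\rm FL}\to0$. Then $\Delta Q_2^{\rm emp}\to_p c^2m_*^2m_1^2$. If $m_*m_1\neq0$, then also $\Delta Q_2^{\rm emp}/\Delta Q_2^{\rm pop}\to_p1$.*

The proof, in Appendix B, needs only a second-moment bound on the noise.

### 4.2 Critical regime

**Theorem 4.2 (Critical law).** *Fix $c>0$. Suppose that $\mathbb E\sigma(G)=0$, $m\to\infty$ and $\chi_{\rm FL}\to\chi\in(0,\infty)$. Then, jointly and with the same $Z$,*
$$
\begin{aligned}
\Delta Q_a^{\rm emp}&\Rightarrow c\,m_1\big(m_*+\sqrt{\nu\chi}\,Z\big),\\
\Delta Q_2^{\rm emp}&\Rightarrow c^2\Big[m_1^2\big(m_*+\sqrt{\nu\chi}\,Z\big)^2+\nu\chi(m_2-m_1^2)\Big].
\end{aligned} \tag{9}
$$

Centering is part of the original condition C–P, and $\chi_{\rm FL}\to\chi$ is the original condition $m\rho^2\to\chi^{-1}$. The statement therefore contains Theorem 4.2 and Corollary 4.3 of the original paper. Table 1 compares the hypotheses.

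| | Original critical theorem | Theorem 4.2 here |
|---|---|---|
| Covariance | fixed-rank spikes; four ratios with $\log k$ | any $\Sigma\succ0$ satisfying (4) |
| Width | $k/n\to\phi\in(0,\infty)$ | $k\to\infty$ |
| Moments of $\sigma^*$, $\sigma^{*\prime}$ | $8+\epsilon$, $2+\epsilon$ | $2+\epsilon$, $1+\epsilon$ |
| Centered activation | $C^3$, bounded with its derivatives; $m_1\ne0$ | $C^2$, polynomial growth |
| Hermite rank of $\sigma'-m_1$ | exactly two | unrestricted |
| Further batch conditions | $m\ll k$ and $m\ll s^2/\operatorname{tr}\Sigma^2$ | none |

Table 1: Hypotheses of the critical law.

The theorem follows from a limit law for the noise alone, proved in Appendix C.

**Proposition 4.3 (Noise law).** *If $\mathbb E\sigma(G)=0$, $m\to\infty$ and $\rho\to0$, then*
$$
\big(\langle N\rangle,\langle N^2\rangle\big)\Rightarrow\big(m_1\sqrt\nu\,Z,\ \nu(m_1^2Z^2+m_2-m_1^2)\big). \tag{10}
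$$

### 4.3 Noise-dominated regime

Proposition 4.3 imposes no relation between $m$ and $\rho$, so it also applies below the critical batch size.

**Corollary 4.4.** *Suppose that $\mathbb E\sigma(G)=0$, $m\to\infty$ and $\chi_{\rm FL}\to\infty$. At $\eta=d\sqrt{km/H}$ with $d>0$ fixed, the pair $(\Delta Q_a^{\rm emp}/d,\ \Delta Q_2^{\rm emp}/d^2)$ converges in law to the right side of (10).*

## 5 DISCUSSION AND LIMITATIONS

The proof explains the two terms in the energy limit. The noise of row $i$ splits as $N_i=m_1N_0+D_i$. The shared part $N_0$ survives averaging and produces $Z$. The parts $D_i$ are asymptotically centered and pairwise independent. They cancel in the alignment and contribute their variance $\nu(m_2-m_1^2)$ to the energy.

We obtain no convergence rates. Gaussian inputs, an independent batch and the condition $\omega\to0$ are still assumed, and (P) excludes ReLU networks. The original paper notes that its two further batch conditions exclude no additional interior points of its polynomial rank-one family. Their removal therefore matters mainly for other covariances and widths.

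## 6 CONCLUSION

Once the initialization is held fixed, the critical law reduces to a problem in fixed dimension. Two inputs determine the covariance of the gradient noise, and two rows determine its average over the layer. The spike structure and the Hermite rank play no part in either step.

## REFERENCES

Anonymous. Population onset and finite-batch resolution in one-step feature learning. Under review at ICLR 2027, 2026.

Jimmy Ba, Murat A. Erdogdu, Taiji Suzuki, Zhichao Wang, Denny Wu, and Greg Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. In *Advances in Neural Information Processing Systems*, volume 35, 2022.

Persi Diaconis and David Freedman. Asymptotics of graphical projection pursuit. *The Annals of Statistics*, 12(3):793–815, 1984.

Lutz Dümbgen and Perla Del Conte-Zerial. On low-dimensional projections of high-dimensional distributions. *IMS Collections*, 9:91–104, 2013. arXiv:1107.0417.

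Wassily Hoeffding. The large-sample power of tests based on permutations of observations. *The Annals of Mathematical Statistics*, 23:169–192, 1952.

Józef Marcinkiewicz and Antoni Zygmund. Sur les fonctions indépendantes. *Fundamenta Mathematicae*, 29:60–90, 1937.

Radford M. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

Rishi Sonthalia, Michael Murray, and Guido Montúfar. Low rank gradients and where to find them. arXiv:2510.01303, 2025.

Alain-Sol Sznitman. Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Mathematics 1464. Springer, 1991.

Ethan Young, Guido Montúfar, and Rishi Sonthalia. One-step feature learning in two-layer networks: Polynomial features. arXiv:2612.15423, 2026.

## A EXACT DECOMPOSITION AND MOMENT BOUNDS

**Proof of Proposition 3.1.** The step adds to $f_i$ the population or batch average of $\eta k^{-1/2}a_iR\,\sigma'(U_i)x$. Taking the inner product with $v$ shows that $q_i$ increases by $c\,a_ib_i$. Substituting in (5) gives (7). □

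The law of large numbers gives $\langle1\rangle\to_p1$. Also $\mathbb EQ_2(F_0)=A/s\le\lambda\to0$. By Cauchy–Schwarz, the last term of (7) is at most $2\{Q_2(F_0)\,c^2\langle b^2\rangle\}^{1/2}$ in absolute value. Hence
$$
\Delta Q_2=c^2\langle b^2\rangle+o_p(1)\qquad\text{whenever } c^2\langle b^2\rangle=O_p(1). \tag{11}
$$

**Moments.** Norms $\|\cdot\|_r$ are taken over all randomness. Call a variable *tame* if, for every finite $r$, its $L^r$ norm is bounded in $n$. Products and polynomially bounded functions of tame variables are tame.

Let $w_j$ be the eigenvalues of $\Sigma/s$, so that $\sum w_j=1$ and $\sum w_j^2\le\lambda$. Both $x^\top x/s$ and $f_1^\top\Sigma f_1$ have the law of $\sum w_jG_j^2$. They are tame by Minkowski's inequality, and they have mean one and variance at most $2\lambda$. For an independent input $x'$, we have $\mathbb E(x^\top x'/s)^2=\sum w_j^2\le\lambda$. Thus
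$$
x^\top x/s\to_p1,\qquad f_1^\top\Sigma f_1\to_p1,\qquad x^\top x'/s\to_p0. \tag{12}
$$
Each $U_i$ has the law of $G\sqrt{x^\top x/s}$ and is therefore tame.

Suppose that $(h_1,\dots,h_k)$ is independent of $a$ and has identically distributed entries. Conditioning on it and using Minkowski's inequality gives, for $r\ge2$,
$$
\Big\|\frac1{\sqrt k}\sum_j a_jh_j\Big\|_r=\|G\|_r\,\Big\|\frac1k\sum_jh_j^2\Big\|_{r/2}^{1/2}\le\|G\|_r\|h_1\|_r. \tag{13}
$$
So $g$ is tame, and $R$ is bounded in $L^{2+\epsilon}$.

Fix $p$ with $2<p<\min(3,2+\epsilon)$. For centered iid variables $Y_\ell$, the Marcinkiewicz–Zygmund (1937) inequality gives $\mathbb E|m^{-1/2}\sum_{\ell\le m} Y_\ell|^p\le K_p\mathbb E|Y_1|^p$, with $K_p$ depending only on $p$. Hölder's inequality, followed by this bound applied given the initialization, shows that
$$
Rh\ \text{ and }\ \mathbb G[Rh]\ \text{ are bounded in }L^p\text{ for every tame }h=h(x,F_0,a). \tag{14}
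$$

## B PROOFS OF POPULATION ONSET AND RECOVERY

**Proof of Theorem 3.2 for fixed $c$.** Let $u=\Sigma v/A$, and let $\partial_u$ be the derivative in $x$ along $u$. Gaussian integration by parts states that
$$
A^{-1}\mathbb E_x[(v^\top x)h]=\mathbb E_x[\partial_uh] \tag{15}
$$
if $h$ is locally absolutely continuous on lines parallel to $u$ and both integrands are integrable. By (T) and (P), this applies to $h=R\,\sigma'(U_1)$. We have $\partial_uS=1$ and $\partial_uU_j=t_j$, where $t_j:=f_j^\top u\sim\mathcal N(0,\omega)$. Therefore
$$
\mu_1=\mathbb E_x[\sigma^{*\prime}(S)\sigma'(U_1)]+\mathbb E_x[t_1R\,\sigma''(U_1)-\sigma'(U_1)\,\partial_ug]. \tag{16}
$$

Since $\partial_ug=k^{-1/2}\sum_j a_jt_j\sigma'(U_j)$, inequality (13) shows that $\partial_ug/\sqrt\omega$ is tame, as is $t_1/\sqrt\omega$. By (14) and Jensen's inequality, $a_1$ times the second term of (16) has $L^2$ norm $O(\sqrt\omega)\to0$.

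Given $f_1$, the pair $(S,U_1)$ has the law of $(G,\,q_1G+\tau G')$, where $\tau\geq0$ and $q_1^2+\tau^2=f_1^\top\Sigma f_1$. The first term of (16) is thus $\Psi(q_1,\tau)$, where
$$
\Psi(q,t)=\mathbb E[\sigma^{*\prime}(G)\,\sigma'(qG+tG')].
$$
By (T), (P) and dominated convergence, $\Psi$ is continuous and polynomially bounded. The pair $(q_1,\tau)$ is tame, and it tends to $(0,1)$ in probability by (12) and $\mathbb Eq_1^2\le\lambda$. So the first term tends to $\Psi(0,1)=m_*m_1$ in $L^2$. It is also independent of $a_1$. By symmetry of the rows,
$$
\mathbb E\langle(\mu-m_*m_1)^2\rangle=\mathbb E[a_1^2(\mu_1-m_*m_1)^2]\to0.
$$
Hence $\langle\mu^2\rangle\to_pm_*^2m_1^2$, and (11) gives (8). □

**Proof of Theorem 4.1.** Since $a_1N_1=\mathbb G[a_1TR\,\sigma'(U_1)]$, the bound (14) gives $\mathbb E\langle N^2\rangle=\|a_1N_1\|_2^2=O(1)$. Suppose only that $\chi_{\rm FL}$ is bounded. By Cauchy–Schwarz, replacing $\mu$ by $m_*m_1$ changes $\langle b\rangle$ and $\langle b^2\rangle$ by $o_p(1)$. Then (7) and (11) give
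$$
\begin{aligned}
\Delta Q_a^{\rm emp}/c&=m_*m_1+\sqrt{\chi_{\rm FL}}\,\langle N\rangle+o_p(1),\\
\Delta Q_2^{\rm emp}/c^2&=m_*^2m_1^2+2m_*m_1\sqrt{\chi_{\rm FL}}\,\langle N\rangle+\chi_{\rm FL}\langle N^2\rangle+o_p(1).
\end{aligned} \tag{17}
$$
Letting $\chi_{\rm FL}\to0$ and comparing with (8) proves the theorem. □

## C PROOF OF THE CRITICAL LAW

### C.1 Two copies

**Lemma C.1 (Hoeffding's argument).** *Let $Y_n,Y_n'$ be real variables, conditionally iid given a $\sigma$-field $\mathcal F_n$ and bounded in $L^r$ for some $r>1$. If $(Y_n,Y_n')\Rightarrow(Y,Y')$ with $Y,Y'$ independent, then $\mathbb E[Y_n\mid\mathcal F_n]\to\mathbb EY$ in $L^1$.*

*Proof.* Let $\phi$ clip its argument to $[-M,M]$, and put $\theta=\mathbb E\phi(Y)$. Then
$$
\mathbb E\big(\mathbb E[\phi(Y_n)\mid\mathcal F_n]-\theta\big)^2=\mathbb E\big[(\phi(Y_n)-\theta)(\phi(Y_n')-\theta)\big]\to0.
$$
Clipping changes each $Y_n$, and by Fatou's lemma also $Y$, by at most $M^{1-r}\sup_n\mathbb E|Y_n|^r$ in $L^1$. Let $n\to\infty$ and then $M\to\infty$. □

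### C.2 Two inputs

Let $\Theta=(S,T,U_1,U_2,g)$. Let $\Theta'$ be the same vector at an independent input $x'$, with the same initialization.

**Lemma C.2.** *If $\mathbb E\sigma(G)=0$ and $\rho\to0$, then $(\Theta,\Theta')$ converges in law to ten independent centered Gaussians. The limits of $g$ and $g'$ have variance $\mathbb E\sigma(G)^2$, and the others have variance one.*

*Proof.* Let $\Gamma$ be the $2\times2$ Gram matrix of $x/\sqrt s$ and $x'/\sqrt s$. By (12), $\Gamma\to_pI_2$. Given $(x,x',a)$, the pairs $(U_j,U_j')$ are iid $\mathcal N(0,\Gamma)$. We may therefore realize them as $(G_j,G_j')\Gamma^{1/2}$, with the $G_j,G_j'$ independent of $(x,x',a)$.

Then $U_j-G_j\to_p0$ for each $j$, and $\|\sigma(U_1)-\sigma(G_1)\|_2\to0$ by continuity and tameness. Applying (13) and discarding two summands of size $O(k^{-1/2})$ gives
$$
\|g-\tilde g\|_2\to0,\qquad \tilde g:=\frac1{\sqrt k}\sum_{j\ge3}a_j\sigma(G_j).
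$$
The same holds at $x'$. Up to $o_p(1)$, the ten coordinates thus form four independent blocks:
$$
(S,T),\qquad(S',T'),\qquad(G_1,G_2,G_1',G_2'),\qquad(\tilde g,\tilde g').
$$
The first two are Gaussian pairs with correlation $\rho\to0$. The last is a normalized sum of the centered iid vectors $a_j(\sigma(G_j),\sigma(G_j'))$. Their law does not depend on $n$, and their covariance is $\mathbb E[\sigma(G)^2]I_2$ because $\mathbb E\sigma(G)=0$. The classical central limit theorem completes the proof. □

### C.3 Two rows

**Proof of Proposition 4.3.** Put $\zeta=\sigma'-m_1$, so that $\zeta(G)$ is centered with variance $\varsigma=m_2-m_1^2$. Split the noise as
$$
N_i=m_1N_0+D_i,\qquad N_0=\mathbb G[TR],\qquad D_i=\mathbb G[TR\,\zeta(U_i)].
$$
Then $(N_0,D_1,D_2)^\top=\mathbb G[X]$, where $X=TR\,(1,\zeta(U_1),\zeta(U_2))^\top$.

*Conditional covariance.* Each entry of $X$ and $XX^\top$ is a fixed continuous function of $\Theta$, and is bounded in $L^{p/2}$ by (14). By Lemma C.2, we may apply Lemma C.1 to each entry, conditioning on the initialization. Evaluating the limits with independent Gaussians gives
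$$
\mathbb E_xX\to_p0,\qquad \mathbb E_x[XX^\top]\to_p\Lambda:=\nu\operatorname{diag}(1,\varsigma,\varsigma). \tag{18}
$$

*Central limit theorem.* Given the initialization, $\mathbb G[X]$ is a normalized sum of $m$ centered iid vectors, and $\mathbb E_x|X|^p=O_p(1)$ by (14). The bound $|e^{\mathrm it}-1-\mathrm it+t^2/2|\le|t|^p$ and (18) give, for each $z\in\mathbb R^3$,
$$
\mathbb E\big[e^{\mathrm iz^\top\mathbb G[X]}\,\big|\,F_0,a\big]=\Big(1-\frac{z^\top\Lambda z+o_p(1)}{2m}+O_p(m^{-p/2})\Big)^m\to_pe^{-z^\top\Lambda z/2}.
$$
Multiply by $e^{\mathrm i(z_4a_1+z_5a_2)}$, for real $z_4,z_5$, and take expectations. By bounded convergence,
$$
(N_0,D_1,D_2,a_1,a_2)\Rightarrow\mathcal N\big(0,\operatorname{diag}(\nu,\nu\varsigma,\nu\varsigma,1,1)\big). \tag{19}
$$

*Row averages.* Draw $I,I'$ uniformly from $\{1,\dots,k\}$, independently of each other and of everything else. For $j\in\{1,2\}$, put $Y_n=a_I^2D_I^{\,j}$ and $Y_n'=a_{I'}^2D_{I'}^{\,j}$. Given the initialization and the batch, these are iid with mean $\langle D^j\rangle$.

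Permuting the pairs $(f_i,a_i)$ leaves $R$ unchanged, so the pairs $(a_i,D_i)$ are exchangeable. Since $\mathbb P(I=I')=1/k\to0$, the pair $(Y_n,Y_n')$ has the same limit law as $(a_1^2D_1^j,a_2^2D_2^j)$. By (19), that law has independent coordinates. Moreover, $a_1D_1$ is bounded in $L^p$ by (14), so $Y_n$ is bounded in $L^{p/2}$. Lemma C.1 gives
$$
\langle D\rangle\to_p0,\qquad\langle D^2\rangle\to_p\nu\varsigma.
$$
Finally,
$$
\langle N\rangle=m_1N_0\langle1\rangle+\langle D\rangle,\qquad
\langle N^2\rangle=m_1^2N_0^2\langle1\rangle+2m_1N_0\langle D\rangle+\langle D^2\rangle.
$$
Since $N_0\Rightarrow\sqrt\nu\,Z$ and $\langle1\rangle\to_p1$, Slutsky's theorem gives (10). □

### C.4 The overlap laws

In both Theorem 4.2 and Corollary 4.4 we have $\rho^2=1/(m\chi_{\rm FL})\to0$, so Proposition 4.3 applies.

**Proof of Theorem 4.2.** Substitute (10) into (17), let $\chi_{\rm FL}\to\chi$, and complete the square. This gives (9). □

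**Proof of Corollary 4.4.** Here $c=d/\sqrt{\chi_{\rm FL}}\to0$ and $cb=dN+c\mu$, with $\langle\mu^2\rangle=O_p(1)$. By (7), (11) and Cauchy–Schwarz, $\Delta Q_a^{\rm emp}=d\langle N\rangle+o_p(1)$ and $\Delta Q_2^{\rm emp}=d^2\langle N^2\rangle+o_p(1)$. Now apply (10). □

## D THE POPULATION LAW FOR VARYING STEP SIZES

This appendix completes Theorem 3.2 and is not used elsewhere. Note that $\partial_vg=k^{-1/2}\sum_ja_jq_j\sigma'(U_j)$. Applying (15) to $h=R\,\partial_vg$ gives
$$
\frac1k\sum_ia_iq_i\mu_i=\frac1{\sqrt k}\,\mathbb E_x\big[(\sigma^{*\prime}(S)-\partial_ug)\,\partial_vg+R\,\partial_u\partial_vg\big].
$$
Since $q_j\sim\mathcal N(0,A/s)$, inequality (13) shows that $\partial_vg$ and $\partial_u\partial_vg$ are $O(\sqrt{A/s})$ in every $L^r$. By Hölder's inequality, the right side is $O(\sqrt{A/(sk)})$ in $L^1$. Hence (7) gives, for every deterministic sequence $c>0$,
$$
\Delta Q_2^{\rm pop}=c^2\{m_*^2m_1^2+o_p(1)\}+O_p\big(c\sqrt{A/(sk)}\big).
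$$
This proves (8) in the stated range. □

Formula (8) can fail at the edge of that range. Take $\Sigma=I_n$, $k=n$ and $\sigma(t)=\sigma^*(t)=t$. Then $\mu_i=1-J$ for every $i$, where $J=n^{-1/2}\sum_ja_jq_j$ satisfies $\sqrt n\,J\Rightarrow Z$. At $c=\sqrt{A/(sk)}=1/n$, formula (7) gives
$$
\Delta Q_2^{\rm pop}/c^2=(1-J)^2\langle1\rangle+2(1-J)\sqrt n\,J\Rightarrow1+2Z,
$$
whereas (8) would give the constant $1$.
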